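# Parametric Lot-Sizing with Stationary Costs: Superpolynomial Cost Curves and the Complexity of Robust Planning and Pricing under ETH

Claude

*Autonomous unpublished manuscript*

This paper studies two uncapacitated single-item lot-sizing problems that are solved by a search over one parameter: the distributionally robust two-stage problem with uncorrelated demand, and the joint choice of one selling price and a production plan. We prove that the optimal cost of the $T$-period Wagner–Whitin model can have $T^{\Omega(\log T)}$ breakpoints when demand depends linearly on price, even if all costs are stationary and demand is almost constant. This rules out the polynomial bound stated in the pricing literature. Assuming the exponential time hypothesis (ETH), we show that solving either problem exactly takes $T^{\Theta(\log T)}$ time in the worst case. For the robust model without backlogging, we classify all 32 ways of requiring some of its five data sequences to be stationary. Five cases are polynomial, and under ETH the other 27 are not. Without any complexity assumption, every deterministic exact method that sees the robust problem only through its parametric subproblems must solve $T^{\Omega(\log T)}$ of them in the worst case.

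*Key words:* lot-sizing; distributionally robust optimization; joint pricing and inventory; parametric search; computational complexity

## 1. Introduction

Dynamic lot-sizing with known demand has been solvable in polynomial time since Wagner and Whitin (1958). Many richer planning models reduce to a family of such problems indexed by one parameter. The optimal cost is then piecewise linear in the parameter, and exact algorithms search among its pieces. We determine how many pieces there can be, and whether any algorithm can avoid the search.

One example is the distributionally robust two-stage model of Zhang et al. (2016). Setups are fixed before demand is observed, and the mean demand is only known to lie in an ellipsoid. They reformulate the model as a mean-risk problem and solve it by an interval search, which needed at most ten subproblems in their experiments. They observe that general parametric shortest path problems can have superpolynomially many pieces. Their analysis leaves open whether this happens in lot-sizing, and whether the model has a polynomial algorithm even for uncorrelated demand.

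An older example is the problem of Kunreuther and Schrage (1973), in which one price is charged throughout the horizon. Gilbert (1999) gave a polynomial algorithm for stationary costs and multiplicative demand. For the general case, van den Heuvel and Wagelmans (2006) gave an exact algorithm and stated that quadratically many lot-sizing problems suffice. Geunes et al. (2009) applied their results to a capacitated model. Ye (2012) reports that van den Heuvel and Wagelmans later found a flaw in the proof of their bound on the number of breakpoints. To our knowledge, neither a corrected polynomial bound nor a superpolynomial example has appeared.

More is known for graphs. A parametric shortest path problem on $N$ vertices has at most $N^{\log_2N+O(1)}$ pieces (Gusfield 1980, Carstensen 1983). Nikolova et al. (2006) used this bound to solve stochastic routing problems in quasi-polynomial time. Examples with $N^{\Omega(\log N)}$ pieces are due to Carstensen (1983) and Mulmuley and Shah (2001). Gajjar and Radhakrishnan (2019) obtained them in planar graphs and grids, with weights of $O(\log^3N)$ bits. These examples choose the arc costs freely, whereas a lot-sizing network has $\Theta(T^2)$ arcs governed by $O(T)$ numbers. Moreover, a large number of pieces does not by itself exclude a fast algorithm.

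Our starting point is the most regular lot-sizing instance. With constant demand and costs, two consecutive cycle lengths can be equally economical, and the optimal plans then correspond to the monotone paths of a grid. We show that small changes in demand can impose arbitrary arc weights on this grid. We then construct weights under which the parameter encodes a vector of digits and the path checks constraints on those digits. Reading the parameter digit by digit is the idea behind the three graph constructions above. Our version uses an explicit quadratic form, includes the checks, and needs only $O(\log^2T)$ bits.

Our contributions are as follows.

1. With stationary costs and linear demand, the cost curve can have $T^{(1/16-o(1))\log_2T}$ pieces (Theorem 1). Hence no polynomial bound on the number of breakpoints holds.
2. Under ETH, the exact constant-price problem requires $T^{\Omega(\log T)}$ time as soon as either of Gilbert's two assumptions is dropped (Theorem 2).
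3. Under ETH, we classify the robust model with uncorrelated demand and no backlogging according to which data vary over time (Theorem 3). It requires $T^{\Omega(\log T)}$ time with stationary costs, and also with identical demand moments in all periods.
4. Unconditionally, deterministic exact methods that use only the parametric subproblems, such as interval search, need $T^{\Omega(\log T)}$ subproblems in the worst case (Theorem 4).

These bounds match the known quasi-polynomial upper bound, up to the constant in the exponent. Thus, under ETH, both problems are neither polynomially solvable nor NP-hard.

Section 2 presents the models and the grid reformulation. Section 3 constructs the hard grid weights and proves the bound on breakpoints. Section 4 treats the pricing and robust problems, and section 5 concludes.

## 2. Models and Reformulations

### 2.1. Robust and Pricing Models

Period $t\in\{1,\dots,T\}$ has nonnegative setup, unit production and unit holding costs $c_t,p_t,h_t$. A *plan* is a vector $y\in\{0,1\}^T$ with $y_1=1$, and $|y|$ is its number of setups. Without backlogging, the cheapest way to supply one unit in period $t$ costs

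$$q_t(y)=\min\{p_j+h_j+\dots+h_{t-1}:\ j\le t,\ y_j=1\}.$$

Meeting a positive demand vector $d$ therefore costs $c^{\mathrm T}y+d^{\mathrm T}q(y)$. The *age* $\theta_t(y)$ is $t$ minus the last setup period not after $t$. If $p$ and $h$ are stationary, that is, constant in $t$, then $q_t=p+h\theta_t$.

In the robust model, the mean demand lies in the ellipsoid $\{d:\sum_t(d_t-\mu_t)^2/\sigma_t\le\epsilon^2\}$, where $\sigma_t>0$ is the estimated variance in period $t$. The ellipsoid must be nonnegative, which means $\mu_t\ge\epsilon\sqrt{\sigma_t}$. Maximizing the expected cost over it gives the model of Zhang et al. (2016, Theorem 3) for uncorrelated demand:

$$\text{(DRM)}\qquad \min_y\ J(y)=b(y)+\epsilon\sqrt{a(y)},\qquad b=c^{\mathrm T}y+\mu^{\mathrm T}q,\quad a=\sum_t\sigma_tq_t^2 .$$

We call $(a(y),b(y))$ the *outcome* of $y$. The parametric subproblem $(P_\lambda)$ is $\min_y\{b(y)+\lambda a(y)\}$. For $V\subseteq\{c,p,h,\mu,\sigma\}$, let DRM$(V)$ be the class of instances in which every sequence outside $V$ is stationary.

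In the pricing model, demand at price $\rho$ is $d_t(\rho)=\alpha_t-\beta_t\rho$ with $\beta_t>0$. The price lies in a given closed interval on which all demands are positive. The problem is

$$\text{(JP)}\qquad \max_\rho\ \rho\sum_td_t(\rho)-C(\rho),\qquad C(\rho)=\min_y\{c^{\mathrm T}y+d(\rho)^{\mathrm T}q(y)\}.$$

We call $C$ the *cost curve*. Demand is *multiplicative* if $d_t(\rho)=\beta_t(\bar\rho-\rho)$ for a common $\bar\rho$.

A class of instances is called *hard* if both of the following statements hold, already for integer data of $O(\log^2T)$ bits:

- An optimal plan cannot be found in polynomial time unless FPT = W[1].
- An optimal plan cannot be found in $T^{o(\log T)}$ time unless ETH fails.

We use two standard facts. Finding a $k$-clique is W[1]-hard (Downey and Fellows 1995). Under ETH, 3-colorability of $N$-vertex graphs cannot be decided in $2^{o(N)}$ time (Impagliazzo et al. 2001).

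### 2.2. Upper Bounds

The following bounds come from the standard enumeration argument.

**Proposition 1.** *DRM and JP can be solved in $T^{O(\log T)}$ time, up to a factor polynomial in the input size. They can be solved in polynomial time for DRM$(V)$ with $V\subseteq\{c,\mu\}$ or $V=\{\sigma\}$, and for JP with stationary costs and multiplicative demand.*

**Proof.** The value of $(P_\lambda)$ for $\lambda>0$ and the curve $C$ are shortest path values in acyclic graphs with $T+1$ vertices and arc costs affine in the parameter (Wagner and Whitin 1958; Zhang et al. 2016, Proposition 1). By Gusfield's bound they have $T^{O(\log T)}$ pieces. One plan for each piece can be found with $O(1)$ shortest path computations per piece (Eisner and Severance 1976).

For DRM, these plans give all vertices of $\operatorname{conv}\{(a(y),b(y))\}+\mathbb R^2_+$. The increasing concave function $b+\epsilon\sqrt a$ attains its minimum at one of them. For JP, we maximize a quadratic function of $\rho$ for each plan found.

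On $\lambda>0$, distinct pieces have distinct slopes and distinct intercepts. If $V\subseteq\{c,\mu\}$, the slope $a$ is determined by the integers $\sum_t\theta_t\le T^2$ and $\sum_t\theta_t^2\le T^3$. If $V=\{\sigma\}$, the intercept $b$ is determined by $|y|$ and $\sum_t\theta_t$. In the last case, which is Gilbert's, use the parameter $\bar\rho-\rho$; the intercept is $c|y|$. Each case therefore has polynomially many pieces. □

### 2.3. Grid Reformulation of the Stationary Problem

Fix $L\ge1$ and put $m=L+1$ and $T=L(2m+1)$. A *cycle* runs from one setup to just before the next, or to the end of the horizon. It is *short* if its length is $m$ and *long* if its length is $m+1$. A plan is *balanced* if all its cycles are short or long.

The *$L\times L$ grid* has vertices $(i,j)$ with $0\le i,j\le L$, horizontal arcs that increase $i$ by one, and vertical arcs that increase $j$ by one. Its *paths* go from $(0,0)$ to $(L,L)$.

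**Lemma 1.** *The quantity $\frac{m(m+1)}2|y|+\sum_t\theta_t(y)$ equals $mT$ for balanced plans and is at least $mT+1$ for all other plans. The map $(i,j)\mapsto1+im+j(m+1)$ is injective on the grid and identifies its paths with the balanced plans.*

**Proof.** A cycle of length $l$ contributes

$$\frac{m(m+1)}2+\frac{l(l-1)}2=ml+\frac{(l-m)(l-m-1)}2 .$$

Summing over cycles gives the first claim. If $i$ short and $j$ long cycles fill the horizon, then $(i-L)m=(L-j)(m+1)$. Hence $i=L+z(m+1)$ and $j=L-zm$ for an integer $z$. Since $i,j\ge0$ and $L<m$, we have $z=0$. The same divisibility argument gives injectivity. □

In particular, any sum $\sum_tf(\theta_t)$ is constant on balanced plans. A function on balanced plans is *additive* if it is the total weight of the corresponding path for some arc weights.

A *swap* exchanges a short cycle with the long cycle that follows it. It moves one setup from a period $\tau$ to $\tau+1$, and $\tau$ determines the grid square involved. Thus the change in an additive function depends only on $\tau$. Every balanced plan is reached by swaps from the plan whose short cycles all come first.

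**Lemma 2.** *Let $F_w$ be a function on balanced plans that is linear in $w\in\mathbb R^T$. Suppose that each swap at $\tau$ changes it by $\sum_tD_{\tau t}w_t$, where*

$$|D_{\tau\tau}|\ge1,\qquad \sum_{t\ne\tau}|D_{\tau t}|\le(1+1/T)\,|D_{\tau\tau}|.$$

*Suppose also that $D_{\tau t}=0$ whenever $t<\tau$, or that $D_{\tau t}=0$ whenever $t>\tau$. If $\Phi$ is additive and changes by at most $\Delta$ in absolute value under any swap, then there is $w$ with $\|w\|_\infty\le3T\Delta$ such that $F_w-\Phi$ is constant. For rational data, $w$ is computable in polynomial time.*

**Proof.** Set $w_t=0$ if no swap occurs at $t$. For every other period $\tau$, require that the swap change $F_w$ and $\Phi$ equally. This system is triangular, and we solve it by substitution. One step raises the largest absolute value obtained so far from $M$ to at most $(1+1/T)M+\Delta$. There are at most $T$ steps, which gives the bound. Finally, $F_w-\Phi$ is invariant under swaps, so it is constant. □

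Two choices of $F_w$ will be used repeatedly. A swap changes $w^{\mathrm T}y$ by $w_{\tau+1}-w_\tau$. For a strictly increasing integer function $f$, it changes $\sum_tw_tf(\theta_t)$ by

$$\big(f(m)-f(0)\big)w_\tau-\sum_{i=1}^m\big(f(i)-f(i-1)\big)w_{\tau+i}. \tag{1}$$

Both satisfy the hypotheses of Lemma 2. Thus setup costs, demands and variances can each impose any small additive function on the grid.

## 3. Parametric Lot-Sizing Problems

### 3.1. A Hard Family of Grid Weights

Let $k\ge2$ and $n\ge1$. Suppose that a set $Z_I\subseteq\{0,\dots,kn\}$ is given for each nonempty $I\subseteq\{1,\dots,k\}$. A vector $\xi\in\{0,\dots,n\}^k$ is *accepted* if $\sum_{j\in I}\xi_j\in Z_I$ for all $I$. Put

$$L=n(2^k-1),\qquad R=2^{3k+4}n^2,\qquad \langle\xi\rangle=\sum_{j=1}^k(2R)^{k-j}\xi_j .$$

Distinct vectors $\xi$ have distinct values $\langle\xi\rangle$.

**Lemma 3.** *In time polynomial in $n2^k$, one can construct additive functions $A,B$ on the $L\times L$ grid, with integer arc weights bounded in absolute value by $W=(n2^k)^{O(k)}$, such that $B\ge A^2$ on every path and*

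$$\{A(P):B(P)=A(P)^2\}=\{\langle\xi\rangle:\xi\text{ is accepted}\}.$$

**Proof.** We use many copies of each digit, force the copies to agree, and then represent the resulting function on the grid.

*Copies of the digits.* An index $s\in\{1,\dots,2^k-1\}$ has *type* $j$ if it is an odd multiple of $2^{j-1}$. There are $2^{k-j}$ indices of type $j$. Give them alternating signs $e_s=+1,-1,+1,\dots$ in increasing order of $s$.

Let $g_j(s)\in\{0,1\}$ be the sum of the signs of the indices of type $j$ up to $s$, and let $I(s)=\{j:g_j(s)=1\}$. These sets form the reflected Gray code, so every nonempty subset of $\{1,\dots,k\}$ occurs as some $I(s)$.

Put $\ell_j=R^{k-j}$, and write $\ell(s)=\ell_j$ when $s$ has type $j$. For variables $x_s\in\{0,\dots,n\}$, define

$$A=\sum_s\ell(s)x_s,\qquad z_s=\sum_{t\le s}e_tx_t,\qquad z_0=0.$$

Call $x$ *coherent* if, for each $j$, all variables of type $j$ have a common value $\xi_j$. In that case $A=\langle\xi\rangle$ and $z_s=\sum_{j\in I(s)}\xi_j$.

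*A quadratic form that detects coherence.* For integers $\gamma_t$ to be chosen, let

$$\omega_{st}=\omega_{ts}=\ell(s)\ell(t)-e_s\gamma_t\quad(s<t),\qquad E(x)=\sum_{s<t}\omega_{st}(x_s-x_t)^2 .$$

We shall arrange that

$$\sum_{s\text{ of type }j}\omega_{su}=0\qquad\text{whenever $u$ has type greater than $j$}. \tag{2}$$

By the definition of $\omega$, condition (2) says that

$$\sum_{t>u,\ t\text{ of type }j}\gamma_t=\Gamma_j(u),\qquad\text{where}\quad\Gamma_j(u)=e_u\big(2^{k-j}\ell_j\ell(u)-g_j(u)\gamma_u\big).$$

The indices of type greater than $j$ are the multiples of $2^j$. Exactly one index of type $j$ lies between two consecutive multiples. Put $\Gamma_j(0)=\Gamma_j(2^k)=0$, and for $j=k,k-1,\dots,1$ define

$$\gamma_t=\Gamma_j(t-2^{j-1})-\Gamma_j(t+2^{j-1})\qquad(t\text{ of type }j).$$

The right side involves only previously defined values, and telescoping proves (2).

By downward induction, $|\gamma_t|\le2^{k+1}\ell_j^2/R$ for $t$ of type $j$. Indeed,

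$$|\Gamma_j(u)|\le2^{k-1}\ell_j^2/R+2^{k+1}\ell_j^2/R^3\le2^k\ell_j^2/R .$$

Put $\delta=2^{k+2}/R=1/(4^{k+1}n^2)$. If $j$ is the smaller of the types of $s$ and $t$, we obtain

$$\omega_{st}\ge(1-\delta)\ell_j^2\ \text{ if the types are equal},\qquad|\omega_{st}|\le\delta\ell_j^2\ \text{ otherwise}. \tag{3}$$

Group the terms of $E$ by this smaller type. If the variables of type $j$ all agree, then group $j$ sums to zero by (2). Hence $E=0$ for coherent $x$.

If $x$ is not coherent, let $j$ be the smallest type whose variables disagree. The earlier groups vanish. Some pair of type $j$ contributes at least $(1-\delta)\ell_j^2$, and every other pair of equal types contributes a nonnegative amount. The remaining pairs number fewer than $4^k/2$, so together they contribute at least $-4^kn^2\delta\ell_j^2/2=-\ell_j^2/8$. Thus $E>0$.

*Representation on the grid.* For $s<t$, the coefficient of $x_sx_t$ in $A^2+E$ is $2e_s\gamma_t$. Since $2x_tz_{t-1}=e_t(z_t^2-z_{t-1}^2-x_t^2)$, we have

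$$A^2+E=\sum_s\chi_sx_s^2+\sum_se_s\gamma_s(z_s^2-z_{s-1}^2),\qquad \chi_s=\ell(s)^2+\sum_{t\ne s}\omega_{st}-e_s\gamma_s. \tag{4}$$

Let $s$ have type $j$. Smaller types contribute zero to the sum in $\chi_s$ by (2). Therefore (3) gives $\chi_s\ge\big(1-(2^k+1)\delta\big)\ell_j^2>0$.

The first $L$ steps of a grid path can be any sequence of horizontal and vertical steps. Divide them into $2^k-1$ blocks of $n$ steps, and give all later arcs weight zero. A step in block $s$ is *marked* if it is vertical and $e_s=1$, or horizontal and $e_s=-1$. Let $x_s$ count the marked steps in block $s$.

The first $s$ blocks contain $z_s+n\,|\{t\le s:e_t=-1\}|$ vertical steps. So $z_s$ is determined by the vertex reached after block $s$, and any function of $z_s$ can be charged to the arcs entering that vertex.

Give each marked step of block $s$ the $A$-weight $\ell(s)$. If it is step $i$ of its block, give it the $B$-weight $\chi_s(2i-1)$. These $B$-weights total at least $\chi_sx_s^2$, with equality when the marked steps come first. Also charge to $B$ the second sum in (4), and a penalty of one for each $s$ with $z_s\notin Z_{I(s)}$. Then

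$$B\ge A^2+E(x)+|\{s:z_s\notin Z_{I(s)}\}|,$$

and every $x$ is realized by a path for which equality holds. The last two terms are nonnegative. They both vanish exactly when $x$ is coherent and its vector $\xi$ is accepted. The bounds on the weights and the running time follow from the displayed formulas. □

The next lemma turns these weights into complexity lower bounds. It uses the familiar devices of labels with distinct pairwise sums and grouping of vertices.

**Lemma 4.** *Suppose that, from the data of Lemma 3, one can construct in time polynomial in $n2^k$ an instance of a given class with $T=\Theta(L^2)$ periods and integer data of $O(\log(TW))$ bits. Suppose that any optimal plan reveals, in polynomial time, whether an accepted vector exists. Then the class is hard.*

**Proof.** First, $\log(TW)=O(k\log(n2^k))=O(\log^2T)$.

Given a graph on $\{1,\dots,\nu\}$, label vertex $v$ by $2\nu v^2+v$, and take $n=3\nu^3$. The sum of the labels of $u$ and $v$ determines $u+v$ and $u^2+v^2$, hence the unordered pair. For $|I|=1$, let $Z_I$ be the set of labels. For $|I|=2$, let it be the set of label sums of edges. Impose no restriction for larger $I$. An accepted vector exists exactly when the graph has a $k$-clique. Since $T=O(\nu^64^k)$, a polynomial algorithm would give FPT = W[1].

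To decide 3-colorability of an $N$-vertex graph, divide its vertices into $k=\lceil\sqrt N\rceil$ groups of size at most $k$. Create a vertex for each proper coloring of each group, and join compatible colorings of different groups. The new graph has $\nu\le k3^k$ vertices. It has a $k$-clique exactly when the original graph is 3-colorable. Now $T=2^{O(\sqrt N)}$, so time $T^{o(\log T)}$ would be $2^{o(N)}$. □

We use the following conventions from here on. The symbol $O^*(x)$ denotes a quantity of absolute value at most $(TW)^{C_1}x$, for an absolute constant $C_1$. We put $\zeta=(TW)^{-C_2}$, where $C_2$ is a sufficiently large absolute integer. In particular, $A$ and $B$ are $O^*(1)$.

Each instance below is first described with real data of size $O^*(1)$. We then round the data to multiples of $\zeta^4$ and clear denominators by changing the units of demand and money. For multiplicative demand, we round $\beta_t$ and $\bar\rho$. Rounding preserves stationarity and changes costs, variances and profits by $O^*(\zeta^4)$. All strict comparisons that we use have margins of order at least $\zeta^2$, so they survive. The resulting integers have $O(\log(TW))$ bits.

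### 3.2. Breakpoints of the Cost Curve

Take $A,B$ from Lemma 3 and the horizon from section 2.3. Set $p_t=0$ and $h_t=1$, and write $H_w(y)=\sum_tw_t\theta_t(y)$. By Lemma 2 and (1), there are $\beta_t=T^{-3}+O^*(\zeta)$ and a constant $\kappa$ with

$$H_\beta=\kappa+2\zeta A/T\qquad\text{on balanced plans}. \tag{5}$$

Since $\theta_1=0$, we may adjust $\beta_1$ so that $\sum_t\beta_t=T^{-2}$. Then $0\le H_\beta(y)\le1/T$ for every plan.

Using Lemma 2 again, choose $c$ and $\mu$ in one of two ways:

(i) Take $c_t=m(m+1)/2$, and choose $\mu_t=1+O^*(\zeta)$ so that $H_\mu-\zeta^2B$ is constant on balanced plans.

(ii) Take $\mu_t=T^3\beta_t$, and choose $c_t=m(m+1)/2+O^*(\zeta)$ so that $c^{\mathrm T}y+H_\mu-\zeta^2B$ is constant on balanced plans.

In both cases, Lemma 1 shows that $K(y)=c^{\mathrm T}y+H_\mu(y)$ satisfies, for a constant $K_0$,

$$K=K_0+\zeta^2B\ \text{ on balanced plans},\qquad K\ge K_0+1-O^*(\zeta)\ \text{ on all others}. \tag{6}$$

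Finally, define

$$\rho_0=T^2\Big(\sum_t\mu_t+\kappa\Big),\qquad u=\rho-\rho_0,\qquad d_t(\rho)=\mu_t-\beta_tu .$$

We have $\rho_0>T$. Take the price interval $[0,\lceil\rho_0\rceil+T]$, on which all demands are positive. Case (i) has stationary costs, and case (ii) has multiplicative demand.

**Theorem 1.** *For every $k\ge2$, there is an instance with $T\le2\cdot16^k$ periods and integer data of $O(\log^2T)$ bits whose cost curve has at least*

$$2^{k^2}\ge T^{(1/16-o(1))\log_2T}$$

*linear pieces. These pieces occur on a price interval where all demands are within a factor $1\pm1/T$ of one constant. The instance can be chosen with stationary costs. It can also be chosen with multiplicative demand and with only the setup costs varying over time.*

**Proof.** Take $n=2^k$ and let every $\xi$ be accepted. Then $T=L(2L+3)\le2\cdot16^k$. Plan $y$ costs $K(y)-uH_\beta(y)$.

Consider $u=T\zeta x$ with $x=\langle\xi\rangle$. Since $u=O^*(\zeta)$, (6) shows that only balanced plans can be optimal. By (5) and (6), a balanced plan costs

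$$K_0-u\kappa-\zeta^2x^2+\zeta^2\big[(B-A^2)+(A-x)^2\big].$$

The bracket is a nonnegative integer, and it vanishes for some plan by Lemma 3. Every optimal plan therefore has $A=\langle\xi\rangle$.

No plan is optimal at two of these $(n+1)^k$ prices, so no linear piece contains two of them. All of them satisfy $0\le u\le1$. On that interval, $|d_t-1|\le2T^{-3}$. □

The order of the bit length is optimal. With integer data of $l$ bits, the slope $-\beta^{\mathrm T}q(y)$ takes at most $2^{O(l)}T^2$ values, so $T^{\Omega(\log T)}$ pieces require $l=\Omega(\log^2T)$.

Case (ii) also has a direct interpretation in sensitivity analysis. With demands and setup costs fixed, varying only the stationary holding cost can produce $T^{\Omega(\log T)}$ different optimal plans.

## 4. Complexity of the Pricing and Robust Models

### 4.1. The Pricing Model

**Theorem 2.** *JP is hard with stationary costs. It is also hard with multiplicative demand and stationary unit production and holding costs.*

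**Proof.** Use the two instances of section 3.2, with arbitrary sets $Z_I$. By the choice of $\rho_0$, the profit of plan $y$ is

$$\rho_0\sum_t\mu_t-K(y)+u\big(H_\beta(y)-\kappa\big)-u^2/T^2 .$$

It is maximized at $u=T^2(H_\beta-\kappa)/2$. Since $|H_\beta-\kappa|\le1/T+O^*(\zeta)$, this price lies inside the allowed interval. The maximum is

$$\rho_0\sum_t\mu_t-K(y)+T^2\big(H_\beta(y)-\kappa\big)^2/4 .$$

Put $\Pi=\rho_0\sum_t\mu_t-K_0$. By (5) and (6), the maximum equals $\Pi-\zeta^2(B-A^2)$ for a balanced plan. For any other plan it is at most $\Pi-3/4+O^*(\zeta)$.

If an accepted vector exists, every optimal plan is therefore balanced and has $B=A^2$. If none exists, no balanced plan has $B=A^2$. Lemma 4 applies. □

### 4.2. The Robust Model

The next theorem shows that the easy cases of DRM in Proposition 1 are the only ones, unless FPT = W[1].

**Theorem 3.** *If $V\subseteq\{c,\mu\}$ or $V=\{\sigma\}$, then DRM$(V)$ is solvable in polynomial time. For every other $V\subseteq\{c,p,h,\mu,\sigma\}$, it is hard, even with $\epsilon=1$.*

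**Proof.** The first statement is in Proposition 1. Every other $V$ contains one of $\{\sigma,\mu\}$, $\{\sigma,c\}$, $\{h\}$ and $\{p\}$.

For each of these four sets, we construct an instance with $\epsilon=1$, a constant $b_0$, and one designated plan for each path of the $L\times L$ grid, such that

$$a=\tfrac14+\zeta A+O^*(\zeta^3),\qquad b=b_0-\zeta A+\zeta^2B+O^*(\zeta^3)\qquad\text{on designated plans}, \tag{7}$$

$$b\ge b_0+\tfrac23\qquad\text{on all other plans}. \tag{8}$$

Since $\sqrt{1/4+x}=1/2+x-x^2+O(|x|^3)$, the designated plans then satisfy

$$J=b_0+\tfrac12+\zeta^2(B-A^2)+O^*(\zeta^3). \tag{9}$$

By (8), no other plan is optimal. An optimal plan thus has $B=A^2$ exactly when an accepted vector exists, and Lemma 4 applies. In all four constructions, $\mu_t=1+O^*(\zeta)$ and $0<\sigma_t<1/2$, so the ellipsoid is nonnegative.

The *base instance* has $p_t=h_t=\mu_t=1$, $c_t=m(m+1)/2$ and $\sigma_t=1/(4Q)$, where $Q$ is the common value of $\sum_tq_t^2$ on balanced plans. These plans have $a=1/4$. By Lemma 1 they minimize $b$, with a margin of one.

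*Cases $\{\sigma,\mu\}$ and $\{\sigma,c\}$.* Designate the balanced plans. Apply Lemma 2 with $f(i)=(1+i)^2$ to change the variances by $O^*(\zeta)$ so that $a-\zeta A$ is constant. Since $q_1=1$ in every plan, a further change in $\sigma_1$ makes this constant $1/4$.

Next apply Lemma 2 to the means, with $f(i)=1+i$, or to the setup costs, so that $b+\zeta A-\zeta^2B$ is constant. This gives (7). The value of $b$ has changed by $O^*(\zeta)$ for every plan, so (8) holds.

*Case $\{h\}$.* Double the horizon and group the periods into pairs $(2i-1,2i)$. Set

$$p_t=\mu_t=1,\qquad c_t=m(m+1),\qquad h_{2i-1}=\eta_i,\qquad h_{2i}=r_i-\eta_i .$$

Start with $r_i=1$ and $\eta_i=\eta=1/(8T)$. A setup in an even period can be moved one period earlier, or deleted if that period already has a setup. Either operation reduces $b$ by at least $1-\eta-T\eta\ge3/4$.

A plan with only odd setups can be viewed as a plan on the pairs. If $j$ is the last pair up to $i$ with a setup, put $v_i=1+r_j+\dots+r_{i-1}$. Then

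$$q_{2i-1}=v_i,\qquad q_{2i}=v_i+\eta_i,\qquad b=m(m+1)|y|+2\sum_iv_i+\sum_i\eta_i .$$

Designate the balanced plans on the pairs. By Lemma 1, they minimize $b$ with a margin of at least $3/4$. Hence (8) holds after any changes of size $O^*(\zeta)$ in the holding costs. Let $Q$ be the initial value of $\sum_tq_t^2$ on designated plans, and set $\sigma_t=1/(4Q)$.

First put $r_i=1+w_i$. A swap at pair $\tau$ changes $\sum_iv_i$ by $\sum_{i=1}^mw_{\tau-i}-mw_\tau$. Lemma 2 gives $w=O^*(\zeta)$ for which $b+\zeta A-\zeta^2B$ is constant on designated plans.

Keep these $r_i$ and put $\eta_i=\eta+w_i'$. This changes $b$ equally on all designated plans, and

$$\sum_tq_t^2=\sum_i(2v_i^2+2\eta v_i)+2\sum_iw_i'v_i+\sum_i\eta_i^2 .$$

The first sum is additive. A swap changes it by $O^*(\zeta)$, because it is invariant when all $r_i=1$. The last sum does not depend on the plan. A swap at $\tau$ changes $\sum_iw_i'v_i$ by

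$$(r_{\tau-m}+\dots+r_{\tau-1})\,w'_\tau-r_\tau\sum_{i=1}^mw'_{\tau+i}.$$

Since $r_i=1+O^*(\zeta)$, Lemma 2 applies again. It gives $w'=O^*(\zeta)$ such that $\sum_tq_t^2-4Q\zeta A$ is a constant, which is $Q+O^*(\zeta)$.

Finally, changing $\eta_1$ with $r_1$ fixed affects only $q_2=1+\eta_1$ in a designated plan. A change of size $O^*(\zeta)$, found by approximating one square root, makes the constant $Q+O^*(\zeta^3)$. This proves (7), and all holding costs remain positive.

*Case $\{p\}$.* Use the base instance for the $5L\times5L$ grid, so that now $m=5L+1$. Embed the $L\times L$ grid by sending $(i,j)$ to $(4i+j,\,i+4j)$. Replace its horizontal and vertical arcs, respectively, by the routes

$$\rightarrow\ \rightarrow\ \uparrow\ \rightarrow\ \rightarrow\qquad\text{and}\qquad\uparrow\ \uparrow\ \rightarrow\ \uparrow\ \uparrow .$$

Call the vertices on these routes, and their periods, *open*. Label a vertex $(i,j)$ of the large grid by $i-4j$ modulo 15. The two kinds of route have the label sequences

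$$0,1,2,13,14,0\qquad\text{and}\qquad0,11,7,8,4,0 .$$

The label of an inner vertex determines the kind of route and its position on the route. Different routes therefore have disjoint inner vertices. A step that leaves a route at an inner vertex reaches label 3, 5, 9, 10 or 12, and no such vertex is open. Thus the balanced plans with only open setups correspond exactly to the paths of the $L\times L$ grid. Designate these plans.

Set $p_t=T+2$ in every period that is not open. A setup there is never the cheapest source and only adds its setup cost. Open periods will have $p_t=1+O^*(\zeta)$, so the latest open setup is always the cheapest source. Lemma 1 now gives (8).

Each route has an inner vertex at which a short cycle starts and another at which a long cycle starts. Give these two periods the unit costs $1+x/m$ and $1+x'/(m+1)$, and leave the other open periods unchanged. For a plan using this route, $b$ and $\sum_tq_t^2$ change, respectively, by

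$$x+x'\qquad\text{and}\qquad(m+1)x+(m+2)x'+\frac{x^2}m+\frac{x'^2}{m+1}.$$

If the corresponding arc has weights $A'$ and $B'$, we want these changes to be $-\zeta A'+\zeta^2B'$ and $4Q\zeta A'$. The linear part of this system has determinant one. Solve it first without the quadratic terms, obtaining values of size $O^*(\zeta)$. Then solve it again with the quadratic terms fixed at those values. The solution moves by $O^*(\zeta^2)$, so the remaining error is $O^*(\zeta^3)$. Summing along a path proves (7). □

The lower bounds extend to the models with lost sales and with backlogging in Zhang et al. (2016). Choose a stationary penalty that exceeds every possible $q_t$ and also exceeds the optimal value divided by $\mu_1$. Then omitting the setup in period 1 is never optimal, and with that setup no demand is lost or delayed. The lower bounds also cover their tri-diagonal and five-diagonal covariance models, which include diagonal matrices.

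### 4.3. Interval Search Methods

Interval search learns about the outcomes only by solving subproblems $(P_\lambda)$, and its optimality argument applies to any finite set of outcomes. Call a deterministic exact method with these two properties a *black-box method*. We allow $\lambda=\infty$, which means minimizing $a$.

**Theorem 4.** *For each hard class DRM$(V)$ in Theorem 3 and each $k\ge2$, there is an instance with $T=O(16^k)$ on which every black-box method solves at least $2^{k^2-1}=T^{\Omega(\log T)}$ subproblems.*

**Proof.** Use the construction of Theorem 3 with $n=2^k$ and every $\xi$ accepted. For each $\xi$, choose a designated plan with $A=\langle\xi\rangle$ and $B=A^2$, and let $(a_\xi,b_\xi)$ be its outcome. Put $J_0=b_0+1/2$.

By (9), there is a positive $\Delta=O^*(\zeta^3)$ such that the optimal value is at least $J_0-\Delta$ and $|b_\xi+\sqrt{a_\xi}-J_0|\le\Delta$ for all $\xi$. By (7), distinct $a_\xi$ differ by at least $\zeta/2$.

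The additional point $(a_\xi,b_\xi-3\Delta)$ would be strictly better than every actual outcome. Say that a query $\lambda$ *excludes* $\xi$ if adding this point would lower the optimal value of $(P_\lambda)$. The query $\lambda=\infty$ excludes nothing.

For finite $\lambda$, put $\varphi(a)=\lambda a-\sqrt a$. If $\xi$ is excluded, then

$$\varphi(a_\xi)<\varphi(a_{\xi'})+5\Delta\qquad\text{for every }\xi'. \tag{10}$$

Suppose that three vectors are excluded, with values $a_1<a_2<a_3$. Since $\varphi''\ge1$ near $1/4$,

$$\varphi(a_2)\le\max\{\varphi(a_1),\varphi(a_3)\}-\tfrac12(a_2-a_1)(a_3-a_2)\le\max\{\varphi(a_1),\varphi(a_3)\}-\zeta^2/8 .$$

This contradicts (10). Each query therefore excludes at most two vectors.

If the method stops before excluding some $\xi$, all its answers remain valid after that additional point is inserted. Its output would then be wrong for the enlarged outcome set. So at least $(n+1)^k/2$ queries are necessary. □

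## 5. Conclusion

The stationary Wagner–Whitin model contains a grid among its optimal plans, and small changes in its data can weight that grid arbitrarily. Consequently its cost curve has $T^{\Theta(\log T)}$ pieces in the worst case. Under ETH, the same order of time is necessary and sufficient for exact constant-price planning and for exact robust planning with uncorrelated demand.

Our lower bounds concern exact optimization. The constructed instances have many nearly tied plans, so the bounds are consistent with good practical performance of interval search and say nothing against approximation at ordinary tolerances. For the number of pieces, the best constant in the exponent of $T^{\Theta(\log_2T)}$ lies between $1/16$ and $1$, and we have not determined it.

## References

Carstensen, P. J. 1983. The complexity of some problems in parametric linear and combinatorial programming. Doctoral dissertation, University of Michigan.

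Downey, R. G., M. R. Fellows. 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoret. Comput. Sci.* **141**: 109–131.

Eisner, M. J., D. G. Severance. 1976. Mathematical techniques for efficient record segmentation in large shared databases. *J. ACM* **23**(4): 619–635.

Gajjar, K., J. Radhakrishnan. 2019. Parametric shortest paths in planar graphs. *Proc. 60th IEEE Symposium on Foundations of Computer Science*. arXiv:1811.05115.

Geunes, J., Y. Merzifonluoğlu, H. E. Romeijn. 2009. Capacitated procurement planning with price-sensitive demand and general concave-revenue functions. *Eur. J. Oper. Res.* **194**(2): 390–405.

Gilbert, S. M. 1999. Coordination of pricing and multi-period production for constant priced goods. *Eur. J. Oper. Res.* **114**(2): 330–337.

Gusfield, D. 1980. Sensitivity analysis for combinatorial optimization. Doctoral dissertation, University of California, Berkeley.

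Impagliazzo, R., R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* **63**(4): 512–530.

Kunreuther, H., L. Schrage. 1973. Joint pricing and inventory decisions for constant priced items. *Management Sci.* **19**(7): 732–738.

Mulmuley, K., P. Shah. 2001. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.* **63**(2): 253–267.

Nikolova, E., J. A. Kelner, M. Brand, M. Mitzenmacher. 2006. Stochastic shortest paths via quasi-convex maximization. *Proc. European Symposium on Algorithms*, 552–563.

van den Heuvel, W., A. P. M. Wagelmans. 2006. A polynomial time algorithm for a deterministic joint pricing and inventory model. *Eur. J. Oper. Res.* **170**(2): 463–480.

Wagner, H. M., T. M. Whitin. 1958. Dynamic version of the economic lot size model. *Management Sci.* **5**(1): 89–96.

Ye, C. 2012. The practical running time of some lot-sizing algorithms. Master's thesis, Erasmus University Rotterdam.

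Zhang, Y., Z.-J. M. Shen, S. Song. 2016. Distributionally robust optimization of two-stage lot-sizing problems. *Prod. Oper. Manag.* **25**(12): 2116–2131.
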